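# Monotone Regression with a Graph of Complements and Diminishers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what pairwise complements and diminisher constraints contribute to regression. The target is bounded and monotonic in each of a fixed number $D$ of features, the noise is Gaussian, and the constrained pairs form an arbitrary signed graph $G$. We prove that uniformly consistent learning over a family of input distributions is possible exactly when isotonic regression is possible on every independent set of $G$. The same condition decides whether learning survives a shift from independent to dependent features with the same marginals.

For input densities bounded above and below, we find two minimax rates for every $G$, up to logarithms. The absolute error is $n^{-1/(\alpha^*+2)}$, where $\alpha^*$ is the fractional independence number. The probability of exceeding a fixed error tolerance below half the output range is $n^{-1/\alpha}$, where $\alpha$ is the independence number. Distribution-free learning is possible only for complete graphs, and there the pattern of signs changes the exponent of the rate.

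## 1. Introduction

Shape constraints let a modeler supply knowledge that holds whatever the input distribution is. Cotter et al. (2019) added to monotonicity the Edgeworth constraint, under which one feature matters more as another grows. Gupta et al. (2020) added its reverse, the diminisher constraint, and showed how to train lattice models with both. For example, a model of restaurant choice might let the rating matter more when there are many reviews, and less when the restaurant is far away.

Gupta et al. gave experimental evidence that such constraints regularize, especially when the train and test distributions differ. The constraints that a practitioner can supply are sparse and of mixed sign. Their user intent model has 11 complements and 3 diminishers among 171 pairs of features.

Existing theory covers the extremes. With monotonicity alone, the minimax squared error for $D\ge2$ is $n^{-1/D}$ up to logarithms (Chatterjee et al., 2018; Han et al., 2019; Deng & Zhang, 2020). For two features with an Edgeworth constraint, it is $n^{-2/3}$ (Hütter et al., 2020; Fang et al., 2021). Fang et al. keep that rate in higher dimensions by constraining mixed differences of every order. Beresteanu (2007) studies the entropy savings from derivative restrictions in sieve estimation. To our knowledge, none of this work gives rates or consistency conditions for a general set of constrained pairs.

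This paper asks, "Given any list of complements and diminishers, what can be learned, and how fast?" We give three answers for bounded targets that are monotonic in every feature.

- Theorem 1 characterizes the families of distributions, and the shifts in dependence, that a given list can handle.
- Theorem 2 gives the minimax exponents of absolute error and large-error probability for every list, under densities bounded above and below. It also gives the squared-error exponent for two broad families of lists.
- Theorem 3 shows that, when all pairs are constrained, mixing the two signs can lower the distribution-free error by a power of $n$.

Table 1 gives examples. All proofs are in the Appendix.

| Constrained pairs | $\alpha^*$ | $\alpha$ | Absolute error | Large-error probability | Distribution-free learning |
|---|---|---|---|---|---|
| None | $D$ | $D$ | $n^{-1/(D+2)}$ | $n^{-1/D}$ | no |
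| $D/2$ disjoint pairs | $D/2$ | $D/2$ | $n^{-2/(D+4)}$ | $n^{-2/D}$ | no |
| $D/3$ disjoint triangles | $D/2$ | $D/3$ | $n^{-2/(D+4)}$ | $n^{-3/D}$ | no |
| All pairs | $D/2$ | $1$ | $n^{-2/(D+4)}$ | $n^{-1}$ | yes |

*Table 1. Examples with $D$ a multiple of 6 and any signs. Rates are up to logarithms, for densities bounded above and below.*

## 2. Notation and Preliminaries

Let $[D]=\{1,\dots,D\}$, and let $x_I$ denote the entries of $x$ indexed by $I$. We write $\Delta_a f$ for an increment of $f$ over an interval of feature $a$, with the other features fixed. For a box $B$, let $\operatorname{osc}(f,B)=\sup_Bf-\inf_Bf$.

**Constraint Graph:** A graph $G$ on $[D]$ with a sign $s_{ab}\in\{\pm1\}$ on each edge. The sign $+1$ marks complements and $-1$ marks diminishers. The set of neighbors of $a$ is $N(a)$.

**Function Class:** $\mathcal F(G)$ consists of the Borel functions $f:[0,1]^D\to[0,1]$ such that
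$$\Delta_af\ge0\ \text{ for every feature } a,\qquad s_{ab}\,\Delta_a\Delta_bf\ge0\ \text{ for every edge } ab.$$
No continuity is assumed. A decreasing feature can be reflected.

**Independence Numbers:** A set of features is *independent* in $G$ if it contains no edge, and $\alpha$ is the largest size of such a set. The fractional independence number $\alpha^*$ is the maximum of $\sum_aw_a$ over $w\in[0,1]^D$ with $w_a+w_b\le1$ on every edge.

**Data:** We observe $Y_i=f(X_i)+\xi_i$ for $i\le n$. The inputs are IID from $P$, and the $\xi_i$ are independent standard normals. Test inputs come from $P$ unless a test distribution $Q$ is named. Minimax errors are taken over all estimators and all $f\in\mathcal F(G)$.

Positive constants $c,C$ may depend on $D$ and on any stated density bounds or tolerance. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log n$ whose exponents depend only on $D$.

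## 3. Learnability and Distribution Shift

Monotonicity says nothing about the values of $f$ at incomparable inputs. Sample antichains are therefore the classical obstacle to uniform convergence for monotone classes (Steele, 1978).

**Width:** For nonempty $I\subseteq[D]$, let $\operatorname{wid}_I(n)$ be the largest number of the inputs $X_1,\dots,X_n$ whose projections onto $I$ are pairwise incomparable in the coordinatewise order.

**Theorem 1.** *Let $G$ be any constraint graph and $\mathcal P$ any nonempty family of distributions on $[0,1]^D$. The following are equivalent.*

1. *Some estimators, which may depend on $P$, satisfy $\sup_{P\in\mathcal P}\sup_{f\in\mathcal F(G)}\mathbb E\|\hat f-f\|_{L_1(P)}\to0$.*
2. *Least squares over $\mathcal F(G)$ has this property.*
3. *For every nonempty independent set $I$ of $G$, $\ \sup_{P\in\mathcal P}\mathbb E\operatorname{wid}_I(n)/n\to0$.*

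*If all members of $\mathcal P$ have the same one-dimensional marginals, these are also equivalent to the following.*

4. *Some estimators trained on the product of those marginals satisfy $\sup_{Q\in\mathcal P}\sup_{f\in\mathcal F(G)}\mathbb E\|\hat f-f\|_{L_1(Q)}\to0$.*

Applied to a graph without edges, the theorem identifies the condition on $I$ with learnability of isotonic regression on the features in $I$. So $\mathcal F(G)$ is learnable exactly when all these smaller isotonic problems are. The signs play no role.

For example, suppose three features are shares of a budget, uniformly distributed subject to $x_1+x_2+x_3=1$. Every sample is an antichain, so monotonic functions cannot be learned uniformly. One constraint of either sign, on any pair, restores learnability. This is because each remaining independent set has a marginal density, and a density forces width $o(n)$.

**Corollary 1.** *$\mathcal F(G)$ is learnable uniformly over all distributions if and only if $G$ is complete.*

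Indeed, a single feature has width one. If $a$ and $b$ are not adjacent, inputs uniform on $x_a+x_b=1$ have width $n$.

## 4. Rates for Every Constraint Graph

**Theorem 2.** *Let $G$ be any constraint graph, and let $P$ be a known distribution whose density lies between two positive constants.*

*(a) The minimax value of $\mathbb E|\hat f(X)-f(X)|$ is $\tilde\Theta(n^{-1/(\alpha^*+2)})$.*

*(b) For each fixed $t\in(0,1/2)$, the minimax value of $\Pr(|\hat f(X)-f(X)|>t)$ is $\tilde\Theta(n^{-1/\alpha})$.*

*(c) If $\alpha=\alpha^*\ge2$, or if $\alpha\ge D/2+1$, the minimax value of $\mathbb E(\hat f(X)-f(X))^2$ is $\tilde\Theta(n^{-1/\alpha})$.*

The first two parts give different advice about which constraints to elicit. For absolute error, $D/2$ disjoint pairs already give the same exponent as all $\binom D2$ pairs. For large errors, further constraints keep helping until every pair is covered.

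Part (c) includes every bipartite graph with $D\ge3$, and every graph with at most $D/2-1$ edges. In these cases the constraints replace the dimension $D$ in the isotonic rate by $\alpha$.

## 5. Distribution-Free Rates

Now let $G$ be complete, as Corollary 1 requires. Here the signs matter.

**Coherent Signs:** There are $\sigma\in\{\pm1\}^D$ and $\tau\in\{\pm1\}$ with $s_{ab}=\tau\sigma_a\sigma_b$ for all pairs. Equivalently, $s$ or $-s$ is balanced in the sense of Harary (1953).

**Coherence Number:** For each $(\sigma,\tau)$, form the graph of pairs with $s_{ab}\ne\tau\sigma_a\sigma_b$. Let $\kappa$ be the largest fractional independence number of these graphs. It is at least the size of any coherent subset of features.

**Shattering Number:** Let $\rho$ be the largest size of a set $S$ such that every vector in $\{\pm1\}^S$ equals $\pm(s_{rb})_{b\in S}$ for some feature $r\notin S$. The empty set qualifies by convention.

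**Theorem 3.** *Let $G$ be complete and $D\ge2$.*

*(a) Let $R_n$ be the minimax squared error when $P$ is arbitrary and unknown. With $d_-=\max(D/2,\kappa-1)$ and $d_+=D-\rho$,*
$$c\,n^{-2/(d_-+2)}\le R_n\le\tilde O\big(n^{-2/(d_++2)}\big).$$

*(b) Suppose training inputs are uniform on $[0,1]^D$, and $Q$ ranges over all distributions with uniform one-dimensional marginals. For every sign pattern, the minimax absolute error is $\Theta(n^{-1/(D+2)})$.*

**Corollary 2.** *In the setting of Theorem 3(a):*

1. *Coherent signs give $R_n=\tilde\Theta(n^{-2/(D+1)})$.*
2. *All other signs give $R_n=\tilde O(n^{-2/D})$. This exponent is exact if deleting one feature leaves coherent signs.*
3. *For every integer $j\ge1$ with $j+2^{j-1}\le D$, some sign pattern has $R_n=\tilde\Theta(n^{-2/(D-j+2)})$.*

For example, four mutual complements have rate $n^{-2/5}$. If exactly one of the six pairs is a diminisher instead, the rate is $n^{-1/2}$.

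## 6. Training With a Constraint Graph

The least squares estimator in Theorem 1 can be taken to be a constrained lattice of the kind trained by Gupta et al. (2020). Place knots at $0$, $1$ and the observed values of each feature. Restrictions of $\mathcal F(G)$ to this grid are described by linear inequalities, and multilinear interpolation of a feasible table returns a member of $\mathcal F(G)$.

Training is thus a convex quadratic program with at most $(n+2)^D$ variables. It is uniformly consistent whenever any method is. The rates in Theorems 2 and 3 use other estimators, and we do not claim that least squares attains them.

## 7. Conclusions

For bounded monotonic regression, the independent sets of the constraint graph decide learnability and robustness to changes in dependence. Under densities bounded above and below, its two independence numbers give the exponents of absolute error and large-error probability. The signs do not affect any of these, but they do affect distribution-free rates.

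Two exponents remain undetermined here. One is squared error for graphs outside Theorem 2(c). The other is the distribution-free exponent when $d_-<d_+$. We have not treated non-monotonic features, or the dominance, trapezoid and unimodality constraints.

## 8. Appendix: Proofs

### 8.1. Tools

For $f\in\mathcal F(G)$, define the *envelope* $f^a$ by fixing each $b\in N(a)$ at $1$ if $s_{ab}=1$, and at $0$ otherwise. Then $f^a\in\mathcal F(G-N(a))$. The first lemma adapts the usual Lipschitz estimate for copulas (Nelsen, 2006) to a graph. It also holds for arrays on finite grids.

**Lemma 1.** *Each increment of $f$ in feature $a$ is at most the corresponding increment of $f^a$. Hence, if $x,y$ lie in a box $B$ and differ only in a set $W$ of features,*
$$|f(x)-f(y)|\le\sum_{a\in W}\operatorname{osc}(f^a,B).\tag{1}$$
*In particular, let $I$ be the isolated vertices of $G$ and $W$ the rest. For any $z\in B_W$ and any box $B'\subseteq B$,*
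$$\operatorname{osc}(f,B')\le\operatorname{osc}(f(\cdot,z),B'_I)+2\sum_{a\in W}\operatorname{osc}(f^a,B).\tag{2}$$

*Proof.* The constraint on $ab$ says that $\Delta_af$ is monotonic in $x_b$ with direction $s_{ab}$. Moving each neighbor to its extreme value gives the first claim. For (1), change one coordinate at a time. For (2), apply (1) to each $x\in B'$ and the point $(x_I,z)$. ∎

Inequality (2) drives both inductions below. Its first term involves only an independent set, and its other terms involve graphs with fewer vertices.

The next two lemmas are standard forms of Assouad's method (Tsybakov, 2009) and of model selection.

**Lemma 2.** *Suppose $f_\omega=g+\sum_j\omega_j\phi_j\in\mathcal F(G)$ for every binary vector $\omega$. Suppose the $\phi_j$ are nonzero on disjoint sets and $n\|\phi_j\|^2_{L_2(P)}\le1$. Then, for any nondecreasing loss $\ell$ with $\ell(0)=0$, any $Q$ and any estimator,*
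$$\max_\omega\mathbb E\int\ell(|\hat f-f_\omega|)\,dQ\ge\frac14\sum_j\int\ell(|\phi_j|/2)\,dQ.$$

*Proof.* If $\omega,\omega'$ differ only at $j$, the data laws have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$. Where $\phi_j\neq0$, the two losses sum to at least $\ell(|\phi_j|/2)$. Average over $\omega$ and sum over $j$. ∎

**Lemma 3.** *Least squares over a finite class $\mathcal G$ of $[0,1]$-valued functions satisfies*
$$\mathbb E\|\hat g-f\|^2_{L_2(P)}\le\frac94\min_{g\in\mathcal G}\|g-f\|^2_{L_2(P)}+\frac{9\log|\mathcal G|}{n}.$$

*Proof.* Put $u=g-f$ and $L_g=\sum_i[u(X_i)^2-2\xi_iu(X_i)]$. Since $|u|\le1$,
$$\mathbb Ee^{-L_g/4}=\big(\mathbb Ee^{-u(X)^2/8}\big)^n\le e^{-n\|u\|^2/9}.$$
Summing over $g$ and applying Jensen's inequality gives $\mathbb E[n\|\hat g-f\|^2/9-L_{\hat g}/4]\le\log|\mathcal G|$. Finally, $\mathbb EL_{\hat g}\le\min_g\mathbb EL_g=n\min_g\|g-f\|^2$. ∎

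**Bumps:** Put $\epsilon_0=1/(8D^2)$ and
$$f_0(x)=\frac12+\epsilon_0\Big(D\sum_ax_a+\sum_{\text{edges }ab}s_{ab}x_ax_b\Big).$$
This function has values in $[7/16,11/16]$, satisfies $\partial_af_0\ge\epsilon_0$, and has $s_{ab}\partial_a\partial_bf_0=\epsilon_0$ on edges.

For $w\in[0,1]^D$ and $h\in(0,1]$, the *$w$-grid* divides feature $a$ into $\lceil h^{-w_a}\rceil$ equal intervals. Fix a smooth $\phi$ that is positive on the open unit cube and zero elsewhere. Let $\phi_B$ be its rescaling to a grid box $B$. Then
$$|\partial_a(h\phi_B)|\le C,\qquad|\partial_a\partial_b(h\phi_B)|\le Ch^{1-w_a-w_b}.$$
Suppose a smooth $g\in\mathcal F(G)$ has values in $[1/4,3/4]$ and first derivatives at least $\epsilon_0/2$. Suppose also that, on some collection of grid boxes,
$$s_{ab}\,\partial_a\partial_bg\ge c\,h^{1-w_a-w_b}\quad\text{for every edge } ab.\tag{3}$$
For a small constant $c'$, we can then add the bumps $c'h\phi_B$ on any subset of these boxes and remain in $\mathcal F(G)$.

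### 8.2. Learnability Results

We use quantile grids, as Harms & Yoshida (2022) do for product distributions. Let $V\geq2$ be a power of two. Cut each axis at the $j/V$ quantiles of its marginal under $P$, for $0<j<V$, and make each cut point its own interval. Call the remaining intervals *gaps*. Each axis has at most $2V$ intervals, each gap has mass at most $1/V$, and the grids are nested as $V$ grows. Two independent inputs share a gap in some feature with probability at most $D/V$.

Say that a cell $B$ lies *below* $B'$ if $x\le y$ for all $x\in B$ and $y\in B'$. A *layer* is a family of cells, in the grid on features $I$, in which no cell lies below any member of the family, itself included. Layers have the following property:

$(\ast)$ Comparable points in a layer share a gap in some feature.

To see this, suppose $x\le y$ share no gap. In each feature, their intervals are either strictly ordered or the same single point. So the cell of $x$ lies below the cell of $y$.

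Let $\gamma_I(V)$ be the supremum of the mass of a layer, over $P\in\mathcal P$ and all layers. Set $\gamma_\emptyset=0$.

**Proposition 1.** *Statement 3 of Theorem 1 holds for $I$ if and only if $\gamma_I(V)\to0$.*

*Proof.* Take the sample points in a layer, and delete one point from each pair that shares a gap. By $(\ast)$, the rest are pairwise incomparable. Hence
$$\gamma_I(V)\le\sup_P\mathbb E\operatorname{wid}_I(n)/n+nD/V.$$
Let $V\to\infty$ and then $n\to\infty$.

Conversely, the cells met by an antichain form a layer once single-point cells are removed. Each single-point cell holds at most one point of the antichain. With $K=(2V)^D$, the expected $\ell_1$ distance between empirical and true cell masses is at most $\sqrt{K/n}$. Hence
$$\mathbb E\operatorname{wid}_I(n)/n\le\gamma_I(V)+K/n+\sqrt{K/n}.$$
Let $n\to\infty$ and then $V\to\infty$. ∎

For an induced subgraph $H$ of $G$, let $\Omega_H(V)$ be the supremum of $\mathbb E\operatorname{osc}(f,\text{cell of }X)$ over $P\in\mathcal P$ and $f\in\mathcal F(H)$.

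**Proposition 2.** *If $\gamma_I(V)\to0$ for every independent set $I$, then $\Omega_G(V)\to0$.*

*Proof.* Let $g$ be a $[0,1]$-valued monotonic function of $x_I$. For each $u$, the cells with $\inf g<u<\sup g$ form a layer. Integrating over $u\in[0,1]$ shows that the mean oscillation of $g$ is at most $\gamma_I(V)$.

Now induct on the number of vertices of $H$. Let $I$ be its isolated vertices and $W$ the rest. For $V'\ge V$, apply (2) to a $V'$-cell and the $V$-cell containing it. Use one fixed point $z$ for each $V$-cell on the features $W$. There are at most $(2V)^D$ functions $f(\cdot,z)$, so
$$\Omega_H(V')\le(2V)^D\gamma_I(V')+2\sum_{a\in W}\Omega_{H-N(a)}(V).$$
Let $V'\to\infty$ and then $V\to\infty$. ∎

**Proposition 3.** *Suppose $\gamma_I(V)\not\to0$ for some independent set $I$. Then there is $\epsilon>0$ such that, for every $M$, some $Q\in\mathcal P$ admits $M$ members of $\mathcal F(G)$ at pairwise $L_1(Q)$ distance at least $\epsilon$.*

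*Proof.* For some $\eta>0$ and arbitrarily large $V$, there are $Q\in\mathcal P$ and a layer of $Q$-mass at least $\eta$. Color every gap of every feature in $I$ red or blue by independent fair coins. Each cell of the layer has at least one gap among its sides. Call the cell red if all these gaps are red, and blue if all are blue.

Let $g(x)=1$ if $x_I$ is greater than or equal to some point of a red cell, and let $g(x)=0$ otherwise. This function is monotonic and depends only on $I$, so it belongs to $\mathcal F(G)$. It equals $1$ on red cells, and by $(\ast)$ it equals $0$ on blue cells.

For two independent colorings, let $Z$ be the mass of the cells that are red in the first and blue in the second. The two functions are at distance at least $Z$, and $\mathbb EZ\ge4^{-D}\eta$. Cells sharing no gap contribute independently, so $\operatorname{Var}Z\le D/V$.

Take $M$ independent colorings and $\epsilon=4^{-D}\eta/2$. For large $V$, Chebyshev's inequality and a union bound show that, with positive probability, all pairs have $Z\ge\epsilon$. ∎

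*Proof of Theorem 1.* Suppose statement 3 fails. Under any training distribution, two members of $\mathcal F(G)$ give data laws with divergence at most $n/2$. Use Propositions 1 and 3 with $M\ge4e^n$. By Fano's inequality, every test among these $M$ functions has average error probability at least $1/2$. The minimax $L_1(Q)$ error is therefore at least $\epsilon/4$ for every $n$. So statements 1 and 4 fail.

Suppose statement 3 holds, so that $\Omega_G(V)\to0$. For $g\in\mathcal F(G)$, let $g^-$ and $g^+$ be its cellwise infimum and supremum, rounded outward to multiples of $1/V$. The number of such pairs is at most a number $K_V$ that does not depend on $P$. Also,
$$\mathbb E(g^+-g^-)\le\Omega_G(V)+2/V.$$
The excess loss $e_g=(g-f)^2-2\xi(g-f)$ satisfies $|e_g-e_{g^-}|\le(2+2|\xi|)(g^+-g^-)$. Both $e_{g^-}$ and this upper bound have bounded variance and range over at most $K_V$ possibilities. The least squares fit has nonpositive empirical excess loss. Therefore
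$$\mathbb E\|\hat f-f\|_{L_2(P)}^2\le C\big(\Omega_G(V)+1/V+K_V/\sqrt n\big).$$
This proves statement 2, and hence statement 1.

For statement 4, all members of $\mathcal P$ have the same grid. A cell of product mass zero has a side of marginal mass zero, so it is null under every $Q\in\mathcal P$. On each of the finitely many other cells, the mean of $f$ under the product distribution can be estimated consistently, uniformly in $f$. The resulting histogram has error at most $\Omega_G(V)+o(1)$, uniformly in $Q$. Let $V$ grow slowly with $n$. ∎

### 8.3. Absolute Error Results

We use the tensor Haar system, in the manner of hyperbolic wavelet approximation (DeVore et al., 1998). A *level* specifies a set $A$ of active features, and a number $N_a\in\{1,2,4,\dots\}$ of equal intervals for each $a\in A$. Set $N_a=1$ for inactive features.

For each box $B$ of the level, $\psi_B$ is the product of the $\pm1$-valued Haar functions of its active sides. Write $f=\sum\theta_B\psi_B$, summing over all levels and their boxes, and note that $|\theta_B|\le1$. For a level, define
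$$N=\prod_aN_a,\qquad\nu=\max\Big(\max_aN_a,\ \max_{\text{edges }ab}N_aN_b\Big).$$

**Lemma 4.** *At every level, $\sum_B|\theta_B||B|\le1/\nu$ and $N\le\nu^{\alpha^*}$.*

*Proof.* Halve the active sides of every box, and let $\bar f$ be the array of means of $f$ on the resulting cells. This array inherits the constraints on $A$. The coefficient $\theta_B$ is $\pm2^{-|A|}$ times its mixed difference across $B$ in all active features.

Along a line in direction $a$, the increments of $\bar f$ are nonnegative and sum to at most $1$. In a plane belonging to an edge $ab$, the differences $\Delta_a\Delta_b\bar f$ have one sign, so their absolute values also sum to at most $1$. The triangle inequality in the other active features gives $\sum|\theta_B|\le1$ along every such line or plane. Together with $|\theta_B|\le1$, this proves the first bound.

For $\nu>1$, the weights $\log N_a/\log\nu$ are feasible in the definition of $\alpha^*$. This proves the second bound, which is trivial for $\nu=1$. ∎

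*Proof of Theorem 2(a).* Let $p$ be the density of $P$. At levels with $\nu\le\nu_0$, use the unbiased estimates
$$\hat\theta_B=\frac1{n|B|}\sum_i\frac{Y_i\psi_B(X_i)}{p(X_i)},$$
which satisfy $|B|\operatorname{Var}\hat\theta_B\le C/n$. Set all other coefficients to zero.

At most $(j+2)^D$ levels have $\nu\le2^j$. By orthogonality and Lemma 4, the expected $L_1$ error is
$$\tilde O\Big(\sqrt{\nu_0^{\alpha^*}/n}+1/\nu_0\Big).$$
Take $\nu_0=n^{1/(\alpha^*+2)}$.

For the lower bound, choose $w$ attaining $\alpha^*$ and let $h=n^{-1/(\alpha^*+2)}$. The function $f_0$ satisfies (3) on the whole $w$-grid. Each bump has squared norm at most $Cc'^2h^{2+\alpha^*}\le1/n$. Lemma 2 gives absolute error at least $ch$. ∎

### 8.4. Large Error Results

Gao & Wellner (2007) approximate a monotonic function by repeatedly splitting cubes in all coordinates. Inequality (2) lets us split only one independent set at a time. In this subsection, dyadic boxes are half-open, and partitions are up to null sets.

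**Proposition 4.** *Let $H$ be an induced subgraph of $G$, let $f\in\mathcal F(H)$, and let $\delta,\epsilon\in(0,1)$. Every dyadic box $B$ has a partition into dyadic boxes on which $f$ oscillates by at most $\delta$, such that*
$$\mathbb E\Big(\frac{|B|}{|B(X)|}\Big)^{(1-\epsilon)/\alpha}\le C(\delta\epsilon)^{-m}.$$
*Here $X$ is uniform on $B$, $B(X)$ is the box containing it, and $\alpha=\alpha(G)$. The constants $C,m$ depend only on $D$.*

*Proof.* Induct on the number of vertices of $H$. Let $I$ be its isolated vertices and $W$ the rest. For each $a\in W$ in turn, apply the induction hypothesis to $f^a$, with accuracy $\delta/(4D)$, inside every box of the current partition. The moment bound does not depend on the starting box. Conditioning therefore shows that the bounds for successive refinements multiply.

In each resulting box, choose $z$ as in (2) and put $g=f(\cdot,z)$. Repeatedly halve all sides in $I$, stopping in a sub-box once $g$ oscillates by at most $\delta/2$. If $I$ is empty, no split is needed. By (2), $f$ oscillates by at most $\delta$ on each final box.

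After $j$ rounds there are $2^{j|I|}$ possible sub-boxes. They lie on at most $|I|2^{j(|I|-1)}$ chains in the direction $(1,\dots,1)$. Along each chain, the oscillations of $g$ sum to at most $1$. The conditional probability of needing more than $j$ rounds is thus at most $2D2^{-j}/\delta$.

Since $|I|\le\alpha$, each round multiplies the quantity inside the expectation by at most $2^{1-\epsilon}$. The last refinement therefore contributes a factor of at most
$$1+\sum_{j\ge0}2^{(j+1)(1-\epsilon)}\,\frac{2D\,2^{-j}}{\delta}\le\frac{C}{\delta\epsilon}.$$
The recursion has depth and branching at most $D$, which proves the claim. ∎

*Proof of Theorem 2(b).* Put $\delta=t/8$. Apply Proposition 4 to the unit cube with accuracy $\delta/2$ and $\epsilon=1/\log n$. By Markov's inequality, for $1\le u\le n$, the boxes of volume at most $1/u$ have total volume $\tilde O(u^{-1/\alpha})$.

It follows that boxes smaller than $1/n$ have total volume $\tilde O(n^{-1/\alpha})$. Summing over dyadic volumes shows that the other boxes number $\tilde O(n^{1-1/\alpha})$. They come from a list of at most $(2n)^D$ dyadic boxes. On each, approximate $f$ by a multiple of $\delta/2$ in $[0,1]$, and use zero elsewhere.

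We obtain a finite class $\mathcal G$, not depending on $f$, with $\log|\mathcal G|=\tilde O(n^{1-1/\alpha})$. For every $f$, some $g^*\in\mathcal G$ satisfies $|g^*-f|\le\delta$ outside a set of $P$-mass at most $\eta=\tilde O(n^{-1/\alpha})$.

We select from $\mathcal G$ by pairwise tests, following Birgé (1983). For $g,g'\in\mathcal G$, let $E=\{|g-g'|>t/2\}$ and define
$$d(g,g')=P(E),\qquad T(g,g')=\sum_{i:X_i\in E}\operatorname{sign}(g-g')(X_i)\Big(Y_i-\frac{g+g'}2(X_i)\Big).$$
Choose $\hat g$ to minimize the score $\max\{d(g,g'):T(g,g')\le0\}$.

Take $g=g^*$. A summand has conditional mean at least $t/4-\delta=\delta$ outside the exceptional set, and at least $-1$ inside it. The conditional mean of $e^{-\delta\cdot\text{summand}}$ is then at most $1-\delta^2/4$ and $2$, respectively. Hence
$$\Pr(T(g^*,g')\le0)\le\exp\big(-n[\delta^2d(g^*,g')/4-2\eta]\big).$$
By a union bound, with probability at least $1-1/n$ the score of $g^*$ is at most
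$$r=4\delta^{-2}\big(2\eta+\log(n|\mathcal G|)/n\big).$$
The same then holds for $\hat g$. Since $T$ is antisymmetric, $d(\hat g,g^*)\le r$. The large-error probability is at most $r+\eta+1/n=\tilde O(n^{-1/\alpha})$.

For the lower bound, use the antichain construction of Han et al. (2019) on a largest independent set. Divide each of its $\alpha$ features into $V=\lceil Cn^{1/\alpha}\rceil$ equal intervals. At least $V^{\alpha-1}/\alpha$ cells have the same index sum.

Assign $0$ to cells with a smaller sum, $1$ to cells with a larger sum, and arbitrary binary values to the cells with that sum. All these functions belong to $\mathcal F(G)$. Each free cell has mass at most $1/n$, and together they have mass at least $cn^{-1/\alpha}$. Lemma 2 gives the lower bounds in both (b) and (c). ∎

### 8.5. Squared Error Results

The next lemma shows that a constraint on $a,b$ also limits their interaction with an unrelated feature $r$. Its identity is a form of the integration by parts behind the monotonicity of Kendall's tau under concordance (Nelsen, 2006).

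**Lemma 5.** *Let $g$ be a monotonic $[0,1]$-valued array in features $a,b,r$, with $M_a\times M_b\times M_r$ cells. If $\Delta_a\Delta_bg$ has one sign, then*
$$\sum_{\text{cells}}(\Delta_a\Delta_b\Delta_rg)^2\le12\max(M_a,M_b).$$

*Proof.* Interpolate $g$ multilinearly on unit cells, and use subscripts for derivatives. Consider a cell with triple difference $T$. There, $|g_{ab}|$ depends only on $x_r$ and has mean at least $|T|/2$. The function $g_r\geq0$ depends only on $(x_a,x_b)$ and has mean at least $|T|/4$. Since $g_{ab}$ has one sign throughout,
$$\sum_{\text{cells}}T^2\le8\Big|\int g_{ab}\,g_r\Big|.$$
Now use
$$2g_{ab}g_r=\partial_a(g_bg_r)+\partial_b(g_ag_r)-\partial_r(g_ag_b).$$
Each product is continuous in the variable in which it is differentiated. Each of the three terms therefore integrates to a difference of two nonnegative integrals over outer faces.

First derivatives lie in $[0,1]$, and each integrates to at most $1$ along its own direction. Every face integral is thus at most $\max(M_a,M_b)$, and the claim follows. ∎

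*Proof of Theorem 2(c).* Only the upper bound remains. Fix a Haar level and a dyadic $\delta\le1$. Let $v>0$ be the total volume of its boxes with $\delta/2<|\theta_B|\le\delta$. We claim that
$$v^\alpha N\delta^{2\alpha-2}\le C.\tag{4}$$
Lemma 4 gives $v\delta\le2/\nu$. If $\alpha=\alpha^*\ge2$, then $N\le\nu^\alpha$ and $2\alpha-2\ge\alpha$, so (4) follows. This includes graphs without edges.

Otherwise $D/2+1\le\alpha<D$. Order the features so that $N_1\ge\dots\ge N_D$. The first $\alpha+1$ features contain an edge $ab$, with $a<b$. We have
$$v\delta^2\le\frac{C}{N_1N_b}.$$
If $a=1$ or $N_b=1$, this follows from Lemma 4. In the remaining case, $1,a,b$ are distinct active features. Apply Lemma 5 with $r=1$ to each slice of $\bar f$, and use Cauchy–Schwarz for the differences in other features. This gives $\sum_B\theta_B^2|B|\le CN_a/(N_1N_aN_b)$, as required.

Consequently,
$$N\le N_1^{2\alpha-D}(N_1N_b)^{D-\alpha}\le C(v\delta)^{D-2\alpha}(v\delta^2)^{\alpha-D}=Cv^{-\alpha}\delta^{-D}.$$
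Since $2\alpha-2\ge D$, this proves (4).

By (4), these boxes contribute to $\sum_B\min(\theta_B^2|B|,1/n)$ at most
$$\min(v\delta^2,vN/n)\le(v\delta^2)^{1-1/\alpha}(vN/n)^{1/\alpha}\le Cn^{-1/\alpha}.$$
Levels with $\nu>n$, and coefficients below $1/n$ at the other levels, have total squared norm $\tilde O(1/n)$. Only $\tilde O(1)$ pairs of a level and a value of $\delta$ remain. Thus the whole sum is $\tilde O(n^{-1/\alpha})$.

Keep the coefficients with $\nu\le n$ and $\theta_B^2|B|>1/n$. There are $\tilde O(n^{1-1/\alpha})$ of them, chosen from a list of polynomial size. Round them to multiples of $1/n$, and clip the resulting function to $[0,1]$.

This gives a finite class of logarithmic size $\tilde O(n^{1-1/\alpha})$ that approximates every $f$ with squared error $\tilde O(n^{-1/\alpha})$. Lemma 3 completes the proof. ∎

### 8.6. Distribution-Free Results

Here $G$ is complete, so every envelope $f^a$ is a function of $x_a$ alone.

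**Lemma 6.** *For each feature, fix a family of pairwise disjoint closed intervals. Among the boxes they generate, at most $(2^D/\delta)^{D-\rho}$ satisfy $|\Delta_1\cdots\Delta_Df|\ge\delta$.*

*Proof.* For such a box $B$, let $U_a(B)$ be the sum of the increments of $f$ along its $2^{D-1}$ edges in direction $a$. By Lemma 1,
$$\delta\le U_a(B)\le2^{D-1}\operatorname{osc}(f^a,B_a).$$
These oscillations sum to at most $1$ over the intervals of feature $a$. So the label $(B_a,\lfloor U_a(B)/\delta\rfloor)$ takes at most $2^{D-1}/\delta$ values. Let $S$ attain $\rho$. It suffices to show that the labels for $a\notin S$ determine $B$.

Suppose distinct boxes $B,B'$ satisfy the inequality and have the same sides outside $S$. After swapping them if needed, the definition of $S$ supplies $r\notin S$ with the following property. Whenever $B'_b\neq B_b$, the interval $B'_b$ lies in direction $s_{rb}$ from $B_b$. Moving an $r$-edge of $B$ toward the corresponding edge of $B'$ can therefore only increase its increment.

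Choose $b$ with $B'_b\neq B_b$. First move the $r$-edges on the $b$-face of $B$ farther from $B'$ to the nearer face. This raises their total by a sum of terms $|\Delta_r\Delta_bf|$, and that sum is at least $|\Delta_1\cdots\Delta_Df|\ge\delta$. Completing the move cannot lower the total. Hence $U_r(B')\ge U_r(B)+\delta$, and the labels differ. ∎

For $\delta\le1$, the same bound holds when some features are fixed and we difference only in the others. It is enough to check that deleting one feature lowers $\rho$ by at most one. If the deleted feature is in $S$, remove it from $S$.

If it is outside $S$ and $|S|\ge2$, remove any one member of $S$. Each remaining sign vector has two extensions that are not negatives of each other. They are realized by different features, and at least one survives the deletion. The case $|S|\le1$ is trivial.

*Proof of Theorem 3(a).* Use the first half of the inputs, together with $0$, as knots on each axis. Let $\pi(x)$ round each coordinate down to a knot. By exchangeability, a fresh input has $\mathbb E[f^a(X_a)-f^a(\pi(X)_a)]\le2/n$. Lemma 1 then gives $\mathbb E(f(X)-f(\pi X))^2\le2D/n$.

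Index each axis by $0,\dots,2^L-1$, repeating the last knot as needed, with $L=O(\log n)$. Let $i^{(k)}$ be $i$ with all but its first $k$ binary digits set to zero. Apply in every feature the identity
$$u(i)=u(0)+\sum_{k=1}^L\big[u(i^{(k)})-u(i^{(k-1)})\big].$$
For fixed $k$, the distinct nondegenerate intervals $[i^{(k-1)},i^{(k)}]$ are disjoint. So the grid values of $f$ form a sum of $(L+1)^D$ levels. Each level is a combination of indicators of disjoint boxes, with coefficients of the form covered by Lemma 6 and the remark after it.

Round each coefficient toward zero to a multiple of $\delta=n^{-1/(d_++2)}$. The uniform error is at most $(L+1)^D\delta$. Only $\tilde O(\delta^{-d_+})$ coefficients remain, and each takes $O(\log n)$ bits to specify.

Clip to $[0,1]$, compose with $\pi$, and apply Lemma 3 to the second half of the data. The squared error is $\tilde O(\delta^2+\delta^{-d_+}/n)$, which is the upper bound.

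The lower bound with $D/2$ follows from the lower bound in Theorem 2(a) and Jensen's inequality. For the bound with $\kappa-1$, choose $\sigma,\tau,w$ attaining $\kappa$, and put
$$h=n^{-1/(\kappa+1)},\qquad\lambda(x)=\sum_a\sigma_ah^{1-w_a}x_a.$$
The range of $\lambda$ has length at most $D$, and $\lambda$ varies by at most $Dh$ on a box of the $w$-grid. By pigeonholing, some $\lambda_0$ in that range satisfies $|\lambda-\lambda_0|\le(D+1)h$ on at least $ch^{1-\kappa}$ boxes. With $\Phi(u)=\sqrt{1+u^2}$, define
$$g=f_0+\frac{\epsilon_0}2\,\tau h\,\Phi\Big(\frac{\lambda-\lambda_0}h\Big).$$
This function has values in $[1/4,3/4]$ and first derivatives at least $\epsilon_0/2$. Also,
$$s_{ab}\,\partial_a\partial_bg=\epsilon_0+\frac{\epsilon_0}2\,s_{ab}\tau\sigma_a\sigma_b\,h^{1-w_a-w_b}\,\Phi'',\qquad0<\Phi''\le1.$$
If $s_{ab}\neq\tau\sigma_a\sigma_b$, then $w_a+w_b\le1$, and the expression is at least $\epsilon_0/2$. Otherwise both terms are positive, and $\Phi''\ge c$ on the selected boxes. Thus $g\in\mathcal F(G)$, and (3) holds on those boxes.

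Let $P$ be uniform on their union. Each bump has squared norm at most $Cc'^2h^{\kappa+1}\le1/n$. Lemma 2 gives squared error at least $ch^2$. ∎

*Proof of Theorem 3(b).* Use the regular grid with $V$ intervals per feature. On a cell $B$, predict $V^Dn^{-1}\sum_iY_i\mathbf 1[X_i\in B]$. This is unbiased for the cell mean, with standard deviation at most $\sqrt{2V^D/n}$.

By (1) and the uniform marginals of $Q$, the mean oscillation of $f$ under $Q$ is at most $D/V$. Taking $V=\lceil n^{1/(D+2)}\rceil$ gives the upper bound.

For the lower bound, let $h=1/V$ and $w=(1,\dots,1)$, and use
$$g=f_0-\frac{\epsilon_0}{2D}\sum_{a<b}s_{ab}\,h\,\Phi\Big(\frac{x_a-x_b}h\Big).$$
Its range and first derivatives meet the conditions for adding bumps. Moreover, $s_{ab}\partial_a\partial_bg=\epsilon_0+\epsilon_0\Phi''/(2Dh)$, so (3) holds on the $V$ diagonal cubes.

Each bump has squared training norm at most $Cc'^2h^{D+2}\le1/n$. Take $Q$ uniform on the main diagonal. Lemma 2 gives absolute error at least $ch$. ∎

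*Proof of Corollary 2.* Coherent signs have $\kappa=D$, and $\rho\ge1$ always holds for $D\geq2$. This proves the first claim.

Suppose $\rho\le1$ and $D\ge3$. For each pair $b,b'$, the product $s_{rb}s_{rb'}$ is then the same for all $r\notin\{b,b'\}$. Comparing $r=1$ with $r=a$ gives $s_{1a}s_{1b}s_{ab}=s_{1a}s_{1b'}s_{ab'}$ for distinct $a,b,b'\ne1$. So all triangles through feature $1$ have the same sign product $\tau$.

Taking $\sigma_1=\tau$ and $\sigma_b=s_{1b}$ for $b\neq1$ shows that the signs are coherent. Signs on two features are always coherent. Hence all other patterns have $\rho\ge2$. If deleting a feature leaves coherent signs, then also $\kappa\ge D-1$. This proves the second claim.

For the third, take a set $K$ of $D-j+1$ mutual complements, and fix $b\in K$. Choose the signs from $K\setminus\{b\}$ to the other $j-1$ features so that all $2^{j-1}$ sign vectors occur. Choose the remaining signs arbitrarily. Those $j-1$ features together with $b$ show that $\rho\ge j$, while $K$ shows that $\kappa\ge D-j+1$. The two exponents in Theorem 3(a) therefore coincide. ∎
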